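# On the roughness of the modified Cholesky factor of a nearly stationary covariance matrix

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** primary 62H12; secondary 15A23, 15A45, 62M10

**Keywords:** Modified Cholesky decomposition; Nonstationarity; Roughness penalty; Smoothing

**Abstract.** Covariance estimators for ordered data often penalize squared second differences along the subdiagonals of the modified Cholesky factor. We ask whether this penalty is controlled by the smoothness of the covariance matrix itself. If the variances are bounded and the smallest eigenvalue is bounded away from zero, we prove that the penalty is at most a dimension-free constant times one plus the same functional of the covariance matrix. No sparsity, decay of correlations or bound on the largest eigenvalue is needed. Among $\ell_q$ norms of $k$th differences, $1\le q<\infty$, these assumptions imply such a bound exactly when $q=2$ and $k\le2$. If the largest eigenvalue is also bounded, the bound holds exactly when $q=2$, and it becomes two-sided once the innovation variances are included. The main tool is a congruence-invariant matrix version of an inequality of Maz'ya.

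## 1. Introduction

A large covariance matrix can be estimated well only if it has some structure. For ordered measurements, structure is often imposed through the modified Cholesky decomposition (MCD) of Pourahmadi [1]. If $(y_1,\dots,y_p)^\top$ has mean zero and positive definite covariance $\Sigma=(\sigma_{st})$, regression of each variable on the earlier ones gives

$$y_t=\sum_{j<t}\phi_{tj}y_j+\varepsilon_t,\qquad T\Sigma T^\top=D.\tag{1}$$

Here $T$ is unit lower triangular with entries $-\phi_{tj}$, and $D$ is diagonal with entries $d_t=\operatorname{var}(\varepsilon_t)$.

Wu and Pourahmadi [2] proposed smoothing the subdiagonals of $T$. Tai [3] added a quadratic second-difference penalty on these subdiagonals to the lasso criterion of Huang et al. [4]. Liang, Dai and Jin [5] studied the convergence of Tai's estimator. They motivate smoothing by the AR(1) and compound symmetry (CS) structures, and in their proof the value of the penalty at the true factor enters through a quantity that is taken to be bounded. They do not ask which covariance matrices have a bounded penalty. The answer is not evident, because $T$ is a nonlinear and nonlocal function of $\Sigma$. It should also cover unbounded eigenvalues, since these occur already for CS.

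The closest results that we know concern short memory. Ding and Zhou [6, Theorem 2.11] approximate the autoregressive coefficients of a locally stationary process by smooth functions. Krampe and Subba Rao [7] transfer smoothness from a covariance operator to its inverse. Both assume polynomial decay of the covariances, and the spectrum is bounded in both. Dallakyan and Pourahmadi [8] motivate fused-lasso penalties by the heuristic that near stationarity gives Cholesky subdiagonals of small total variation. Perturbation theory [9] compares the factors of two matrices. It bounds second differences of $T$ only through *first* differences of $\Sigma$, which can be much larger than its second differences.

We show that second differences of $\Sigma$ suffice, assuming only bounded variances and a lower bound on the eigenvalues. The penalty of [3,5] turns out to be a limiting case. The corresponding statement fails for third and higher differences, and for every $\ell_q$ norm with $1\le q<\infty$ and $q\neq2$. In particular, the total variation of the factor can be of order $p/\log^2p$ or more for an exactly stationary, well-conditioned matrix. When the spectrum is bounded on both sides, we obtain an equivalence for quadratic penalties of all orders.

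Our notation is as follows. The spectral, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$, the Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $|A|_q$ is the entrywise $\ell_q$ norm. For vectors, $\|\cdot\|$ is Euclidean. The strictly lower triangular and diagonal parts of $A$ are $\operatorname{low}(A)$ and $\operatorname{diag}(A)$. The symbol $\preceq$ denotes the Loewner order. Positive constants $c,C$ may change from line to line and never depend on the dimension.

Section 2 formulates the question and Section 3 answers it. Section 4 gives examples, Section 5 concludes, and the appendices contain the proofs.

## 2. Smoothing penalty on the Cholesky factor

For a $p\times p$ matrix $A$, let $\nabla A$ be the $(p-1)\times(p-1)$ matrix with entries $A_{s+1,t+1}-A_{st}$. Thus $\nabla A=0$ exactly when $A$ is Toeplitz. Whenever $\nabla^k$ appears, we assume $p>k$. With $\ell$ the Gaussian log-likelihood of $n$ observations, the criterion of [3,5] is

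$$-2\ell(T,D)+\lambda_{sk}|T-I|_1+\lambda_{sm}\|\nabla^2T\|_F^2.\tag{2}$$

Other smoothing penalties correspond to $|\nabla^kT|_q$. For example, the fused lasso has $(k,q)=(1,1)$ and linear trend filtering has $(k,q)=(2,1)$. We ask for which $(k,q)$ the inequality

$$|\nabla^kT|_q\le C\,(1+|\nabla^k\Sigma|_q)\tag{3}$$

holds uniformly in $p$. The additive constant is needed because successive rows of $T$ use different numbers of predictors, so $T$ need not be Toeplitz when $\Sigma$ is.

For second differences we use a smaller measure of the roughness of $\Sigma$. Let $\Sigma_c$ be the covariance matrix of $(y_2,\dots,y_{p-1})$, and put

$$\omega(\Sigma)=\|\Sigma_c^{-1/2}(\nabla^2\Sigma)\Sigma_c^{-1/2}\|_F.$$

For two positive definite matrices of equal size, we also define

$$g(\Sigma,\Sigma')=\Big\{\sum_r(x_r+x_r^{-1}-2)^2\Big\}^{1/2},$$

where the $x_r$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. The function $g$ is symmetric and invariant under a common congruence. It is of second order in $\Sigma'-\Sigma$ when this difference is small.

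## 3. Theoretical results

Multiplying $\Sigma$ by a positive number leaves $T$ unchanged, so we normalize the lower eigenvalue bound to one. For a constant $\kappa\ge1$, we consider two assumptions.

**A1:** $\Sigma\succeq I$ and $\max_t\sigma_{tt}\le\kappa$.

**A2:** $I\preceq\Sigma\preceq\kappa I$.

Assumption A1 describes an arbitrary signal of bounded variance observed with white noise. It allows random effects and long memory, and the largest eigenvalue may be of order $p$. Assumption A2 is stronger and is, up to scaling, the eigenvalue condition of [5]. Under A1 we have $TT^\top\preceq T\Sigma T^\top=D$ and $d_t\le\sigma_{tt}$. Hence

$$I\preceq D\preceq\kappa I,\qquad\|D^{-1/2}T\|\le1,\qquad\|T\|\le\sqrt\kappa.\tag{4}$$

**Remark 1.** We use three classical results.

(a) For $N\times N$ matrices, $\|\operatorname{low}(A)\|_4\le C\|A\|_4$ (Macaev's theorem, see [10]) and $\|\operatorname{low}(A)\|\le C\log(2N)\|A\|$ [11]. Both constants are absolute.

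(b) If symmetric matrices $A$ and $B$ have decreasingly ordered eigenvalues $a_r$ and $b_r$, then $\sum_r(a_r-b_r)^2\le\|A-B\|_F^2$ [12].

(c) There are signs $s_1,s_2,\dots$ such that $|\sum_{h\le N}s_hz^h|\le5\sqrt N$ for all $N$ and all $|z|=1$ [13].

Our main result bounds the penalty in (2).

**Theorem 1.** *Under A1, with an absolute constant $C$,*

$$\|\nabla^2T\|_F+\kappa^{-1/2}\|\nabla^2D\|_F\le C\kappa^2\{1+\omega(\Sigma)\}\le C\kappa^2(1+\|\nabla^2\Sigma\|_F).\tag{5}$$

*Moreover,*

$$\|\nabla T\|_F\le\sqrt\kappa\,\big(\|\nabla\Sigma\|_F+\sqrt{\log\kappa}\big).\tag{6}$$

**Proof.** See Appendix B. □

Inequality (6) combines a standard perturbation argument with the determinant formula for innovation variances. The substance of the theorem is (5). A second difference of $T$ contains terms that are quadratic in $\nabla\Sigma$. The usual interpolation inequalities bound such terms by $\|\Sigma\|\,\|\nabla^2\Sigma\|_F$, which can lose a factor $p$ under A1.

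The next theorem contains the inequality that avoids this loss. It also shows that the additive constant disappears when time has no boundary. For a sequence $(M_i)$, write $\Delta^2M_i=M_{i+1}-2M_i+M_{i-1}$.

**Theorem 2.** *(i) Let $\Sigma_i$, $i\in\mathbb Z$, be matrices of one size that satisfy A1 with a common $\kappa$. Let $(T_i,D_i)$ be their MCDs and put $e_i=\|\Sigma_i^{-1/2}(\Delta^2\Sigma_i)\Sigma_i^{-1/2}\|_F$. Then*

$$\sum_ig(\Sigma_i,\Sigma_{i+1})^2\le\sum_ie_i^2,\tag{7}$$

$$\sum_i\big(\|\Delta^2T_i\|_F^2+\kappa^{-1}\|\Delta^2D_i\|_F^2\big)\le C\kappa^2\sum_ie_i^2.\tag{8}$$

*(ii) Let $(y_t)_{t\in\mathbb Z}$ be a zero-mean process whose finite covariance matrices all satisfy A1 with a common $\kappa$. The coefficients of the best linear predictor of $y_t$ from $y_{t-1},\dots,y_{t-m}$, indexed by lag, converge in $\ell_2$ to a vector $\beta_t$ as $m\to\infty$, and*

$$\sum_t\|\Delta^2\beta_t\|^2\le C\kappa^2\sum_{s,t}(\sigma_{s+1,t+1}-2\sigma_{st}+\sigma_{s-1,t-1})^2.\tag{9}$$

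*The constants $C$ are absolute.*

**Proof.** See Appendix B. □

Inequality (7) is a discrete matrix analogue of $\int(u'/u)^4\le\int(u''/u)^2$. Scalar inequalities of this type, in which positivity replaces an upper bound, go back to Maz'ya [14]; see also Lions and Villani [15].

For a locally stationary covariance $\sigma_{st}=\gamma\{(s+t)/(2L),s-t\}$, with $\gamma$ twice continuously differentiable in its first argument, the right side of (9) is at most $C\kappa^2L^{-3}\sum_j\int|\partial_u^2\gamma(u,j)|^2du$. Thus the entire coefficient vector inherits the usual $L^{-3}$ scaling, and the covariances themselves need not be summable.

Under A2 there is a converse, and every order of differencing is allowed. Put $r_k(A)=1+\|\nabla^kA\|_F$, and let $(\tilde T,\tilde D)$ be the MCD for the reversed order $y_p,\dots,y_1$.

**Theorem 3.** *Under A2, for every $k\ge1$,*

$$r_k(T)+r_k(D)\asymp r_k(\Sigma)\asymp r_k(\Sigma^{-1})\asymp r_k(\tilde T)+r_k(\tilde D),$$

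*where $\asymp$ means equality up to factors depending only on $k$ and $\kappa$.*

**Proof.** See Appendix B. □

For well-conditioned matrices, quadratic roughness is therefore a property of the model. Up to these additive and multiplicative constants, it is the same in the three parameterizations and in both directions of time. The last theorem shows that the remaining cases of (3) fail.

**Theorem 4.** *Let $\kappa=2$. The constants below may depend on $k$ and $q$.*

*(i) For every $k\ge3$, the ratio $\|\nabla^kT\|_F/(1+\|\nabla^k\Sigma\|_F)$ is unbounded over the matrices satisfying A1.*

*(ii) Let $k\ge1$ and $1\le q<2$. For infinitely many $p$, there is a Toeplitz matrix satisfying A2 with $|\nabla^kT|_q\ge c\,p^{2/q-1}/\log^2p$.*

*(iii) Let $k\ge1$ and $2<q<\infty$. For infinitely many $p$, there is a matrix satisfying A2 with $|\nabla^kT|_q\ge c\,p^{1/q}$ and $|\nabla^k\Sigma|_q\le Cp^{2/q-1/2}$.*

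*Consequently, for any $\kappa\ge2$ and $1\le q<\infty$, inequality (3) holds uniformly under A1 if and only if $q=2$ and $k\le2$. It holds uniformly under A2 if and only if $q=2$.*

**Proof.** See Appendix B. □

The power of $p$ in (ii) is optimal, since (6) and Hölder's inequality give $|\nabla^kT|_q\le Cp^{2/q-1}$ for Toeplitz matrices. The mechanism behind (i) resembles Dahlberg's obstruction to nonlinear composition in Sobolev spaces [16].

## 4. Illustrations

The following examples are explicit, so no simulation is needed.

**Serial correlation with random curves.** Let $\sigma_{st}=\gamma(s-t)+K(s/L,t/L)$. Here $\gamma$ is a fixed autocovariance with a white noise component, and $K$ is a fixed bounded covariance kernel with bounded second derivatives. After scaling, A1 holds and $\|\nabla^2\Sigma\|_F=O(p/L^2)$. By Theorem 1, the penalty is bounded whenever $L\ge\sqrt p$, although $\|\Sigma\|$ may be of order $p$ and $\|\nabla\Sigma\|_F$ of order $\sqrt p$. This includes AR(1) and positively correlated CS.

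**The bias of smoothing.** Let $\Sigma_\mu$ minimize the expectation of (2) with $\lambda_{sk}=0$ and $\lambda_{sm}=n\mu$. Comparing its criterion value with that of the true $\Sigma$ gives, under A1,

$$\operatorname{tr}(\Sigma_\mu^{-1}\Sigma)-\log\det(\Sigma_\mu^{-1}\Sigma)-p\le\mu\|\nabla^2T\|_F^2\le C\kappa^4\mu\{1+\omega(\Sigma)^2\}.$$

For stationary $\Sigma$, this bound does not depend on $p$.

**The lower eigenvalue bound is needed.** CS with unit variances and correlation $-1/p$ has smallest eigenvalue $1/p$ and $\phi_{tj}=-1/(p-t+2)$. Its last three rows give $\|\nabla^2T\|_F^2\ge(p-3)/144$, although $\nabla\Sigma=0$.

**The converse fails under A1.** Let $\Sigma=I+vv^\top$ with $v=(1,1,-1,-1,1,1,\dots)^\top$. The odd subdiagonals of $\Sigma$ alternate in sign, so $\|\nabla^2\Sigma\|_F$ is of order $p$. However, $\phi_{tj}=v_tv_j/t$ and $d_t=1+1/t$, so $r_2(T)+r_2(D)=O(\sqrt{\log p})$.

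**Reversal requires the innovation variances.** Take a Gaussian Markov chain with $\phi_{t,t-1}=1/2$ and variances alternating between 1 and 2. It is well conditioned and has $\nabla^2T=0$. Its backward coefficients alternate between $1/4$ and $1$, so $\|\nabla^2\tilde T\|_F^2$ is of order $p$.

## 5. Conclusion and discussion

Under A1, the penalty in (2) is the highest-order difference penalty that is controlled, in the sense of (3), by the same functional of the covariance matrix. Its quadratic form is essential even under A2. Theorem 3 and the last example also suggest penalizing $\|\nabla^2D\|_F^2$ when the aim is to measure departure from stationarity.

Our results concern the parameter and the population criterion. They do not by themselves give sampling rates for the estimator. We have not optimized the powers of $\kappa$. For $k\ge3$, it remains open how fast the best constant in (3) with $q=2$ grows with $\|\Sigma\|$ under A1.

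## Appendix A. Auxiliary lemmas

**Lemma 1.** *Let $P$ be positive definite with MCD $(T,D)$, and put $X=P-I$ and $R=(T-I)X$. Then*

$$T=I-\operatorname{low}(TX)=I-\operatorname{low}(X+R),\qquad D=I+\operatorname{diag}(X+R).$$

*If $D\preceq\kappa I$ with $\kappa\ge1$, then $\|R\|_F\le C\sqrt\kappa\,g(I,P)$ for an absolute constant $C$.*

**Proof.** The matrix $T+TX=TP=D(T^\top)^{-1}$ is upper triangular with diagonal $D$. This gives the identities.

Put $W=P^{1/2}-P^{-1/2}$. Then $X=P^{1/2}W$ and $g(I,P)=\|W^2\|_F=\|W\|_4^2$. Since $\|TP^{1/2}\|\le\sqrt\kappa$, Remark 1(a) gives

$$\|T-I\|_4\le C\|TX\|_4\le C\sqrt\kappa\,\|W\|_4.$$

Let $\Pi$ be the spectral projection of $P$ for the interval $(2,\infty)$. We have $\|X(I-\Pi)\|_4\le\sqrt2\|W\|_4$, so Hölder's inequality yields $\|R(I-\Pi)\|_F\le C\sqrt\kappa\,g(I,P)$.

For $x>2$ and $w=x^{1/2}-x^{-1/2}$, we have $w\le\sqrt2w^2$ and $x-1\le2w^2$. Therefore

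$$\|R\Pi\|_F\le\sqrt\kappa\,\|W\Pi\|_F+\|X\Pi\|_F\le(\sqrt{2\kappa}+2)\,g(I,P).\qquad\square$$

**Lemma 2.** *Let $\Sigma_-,\Sigma_0,\Sigma_+$ have equal size and satisfy A1, and index their MCDs in the same way. Put $E=\Sigma_0^{-1/2}(\Sigma_+-2\Sigma_0+\Sigma_-)\Sigma_0^{-1/2}$. Then, with $C$ absolute,*

$$\|T_+-2T_0+T_-\|_F+\kappa^{-1/2}\|D_+-2D_0+D_-\|_F\le C\kappa\{\|E\|_F+g(\Sigma_-,\Sigma_0)+g(\Sigma_0,\Sigma_+)\}.\tag{10}$$

*If $x_r$ and $x_r'$ are the decreasingly ordered eigenvalues of $\Sigma_0^{-1}\Sigma_+$ and $\Sigma_-^{-1}\Sigma_0$, respectively, then*

$$\sum_r(x_r+1/x_r'-2)^2\le\|E\|_F^2.\tag{11}$$

**Proof.** Put $G=D_0^{-1/2}T_0$ and $P_\pm=G\Sigma_\pm G^\top$. Because $G\Sigma_0^{1/2}$ is orthogonal, $E'=P_++P_--2I$ is orthogonally similar to $E$. Also $g(I,P_\pm)=g(\Sigma_0,\Sigma_\pm)$.

The MCD of $P_\pm$ has triangular factor $D_0^{-1/2}T_\pm G^{-1}$ and diagonal factor $D_0^{-1}D_\pm\preceq\kappa I$. With $R_\pm$ the remainders from Lemma 1, it follows that

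$$T_+-2T_0+T_-=-D_0^{1/2}\operatorname{low}(E'+R_++R_-)\,G,$$

$$D_+-2D_0+D_-=D_0\operatorname{diag}(E'+R_++R_-).$$

Now (4) and Lemma 1 give (10).

The decreasingly ordered eigenvalues of $P_+$ are $x_r$, and those of $2I-P_-$ are $2-1/x_r'$. These two matrices differ by $E'$, so Remark 1(b) gives (11). □

Let $U$ be the cyclic permutation matrix that sends each coordinate vector to the next. Write $\tau A=UAU^\top$ and $\partial=\tau-1$. The next lemma is a Schatten-norm form of the Gagliardo–Nirenberg inequality [17]. We include a proof by a standard dyadic argument.

**Lemma 3.** *For integers $0<j<k$, with $C$ depending only on $k$,*

$$\|\partial^jA\|_{2k/j}\le C\|A\|^{1-j/k}\|\partial^kA\|_F^{j/k}.$$

**Proof.** Assume $\|A\|=1$. For $m=1,2,4,\dots$, put $M_m=m^{-1}\sum_{i=0}^{m-1}\tau^i$ and $H_m=(1-M_m^k)^k$. The operator $M_m$ is a contraction for the spectral norm, and $\partial M_m=(\tau^m-1)/m$. Expanding $1-H_m$ therefore gives

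$$\|(1-H_m)\partial^jA\|\le b\,m^{-j},\qquad b=4^k.$$

By Weyl's inequality, at most $b^{-2}m^{2j}\|H_m\partial^jA\|_F^2$ singular values of $\partial^jA$ exceed $2bm^{-j}$. None exceeds $2b$. Grouping the singular values between consecutive thresholds yields

$$\|\partial^jA\|_{2k/j}^{2k/j}\le C\sum_mm^{2j-2k}\|H_m\partial^jA\|_F^2.$$

On complex matrices, $\tau$ is unitary for the Frobenius inner product. Consider an eigenspace with eigenvalue $z$, and put $\delta=|z-1|$. There $H_m$ acts as a scalar of modulus at most $C\min(1,m\delta)^k$. Summing two geometric series gives

$$\sum_mm^{2j-2k}\delta^{2j}\min(1,m\delta)^{2k}\le C\delta^{2k}.$$

Adding over the eigenspaces, we obtain $\|\partial^jA\|_{2k/j}^{2k/j}\le C\|\partial^kA\|_F^2$. □

## Appendix B. Proofs of Theorems 1–4

**Proof of Theorem 1.** Apply Lemma 2 to the matrices

$$\Sigma_-=\Sigma\oplus I_2,\qquad\Sigma_0=1\oplus\Sigma\oplus1,\qquad\Sigma_+=I_2\oplus\Sigma.$$

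Their MCDs are obtained by padding $T$ and $D$ in the same way. On the index set $K=\{3,\dots,p\}$, the second differences of the padded matrices have blocks $\nabla^2\Sigma$, $\nabla^2T$ and $\nabla^2D$, and $\Sigma_0$ has block $\Sigma_c$.

Since $\Sigma_0=\tau\Sigma_-$ and $\Sigma_+=\tau\Sigma_0$, the matrices $\Sigma_0^{-1}\Sigma_+$ and $\Sigma_-^{-1}\Sigma_0$ are similar. Hence $x_r=x_r'$, and (11) becomes

$$g(\Sigma_-,\Sigma_0)=g(\Sigma_0,\Sigma_+)\le\|E\|_F.$$

By (10), the first inequality in (5) will follow from $\|E\|_F\le C\kappa(1+\omega)$, where $\omega=\omega(\Sigma)$.

We first bound $\|E\|$. Let $v^\top\Sigma_0v=1$, so that $\|v\|\le1$. Write $v=v'+v''$, with $v'$ supported on $K$ and $v''$ on the other four coordinates. Each of the three quadratic forms is at most $4\kappa$ at $v''$. By the triangle inequality, $v'^\top\Sigma_0v'\le(1+2\sqrt\kappa)^2\le9\kappa$. The definition of $\omega$ gives

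$$v'^\top(\Sigma_++\Sigma_-)v'\le(2+\omega)\,v'^\top\Sigma_0v'\le9\kappa(2+\omega).$$

Therefore $v^\top(\Sigma_++\Sigma_-)v\le18\kappa(2+\omega)+16\kappa$. Since also $E\succeq-2I$, we get $\|E\|\le52\kappa(1+\omega)$.

Let $J$ be the matrix whose columns are the coordinate vectors indexed by $K$. The matrix $Q=\Sigma_0^{1/2}J\Sigma_c^{-1/2}$ has orthonormal columns, and $\|Q^\top EQ\|_F=\omega$. Four further columns complete $Q$ to an orthogonal matrix, so

$$\|E\|_F^2\le\omega^2+8\|E\|^2.$$

This proves the first inequality in (5). The second follows from $\Sigma_c\succeq I$.

For (6), let $\Sigma'$ and $\Sigma''$ be the covariance matrices of $(y_1,\dots,y_{p-1})$ and $(y_2,\dots,y_p)$, with triangular factors $T'$ and $T''$. The matrix $V=T''-T'$ is strictly lower triangular, while $T'\Sigma'$ and $T''\Sigma''$ are upper triangular. Hence

$$\|V\|_F^2\le\langle V,V\Sigma''\rangle=-\langle V,T'\nabla\Sigma\rangle\le\sqrt\kappa\,\|V\|_F\|\nabla\Sigma\|_F.$$

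The leading block of $T$ is $T'$, so it remains to compare the trailing block with $T''$. Let $d_t''$ be the residual variance of $y_t$ regressed on $y_2,\dots,y_{t-1}$. The two residuals of $y_t$ differ by a variable of variance $d_t''-d_t$. As $\Sigma\succeq I$, the squared Frobenius distance between the trailing block and $T''$ is at most

$$\sum_{t\ge2}(d_t''-d_t)\le\kappa\sum_{t\ge2}\log\frac{d_t''}{d_t}=\kappa\log\{\sigma_{11}(\Sigma^{-1})_{11}\}\le\kappa\log\kappa.$$

The triangle inequality gives (6). □

**Proof of Theorem 2.** (i) We may assume $\sum_ie_i^2<\infty$. Let the matrices have size $N$. Fix $r$, let $x_i$ be the $r$th largest eigenvalue of $\Sigma_i^{-1}\Sigma_{i+1}$, and put $u_i=1/x_i$. By A1, $u_i\in[1/(N\kappa),N\kappa]$.

Define $\Psi(u)=2\int_1^u(v+1/v-2)\,dv$. For all $u,u'>0$, in either order, $\int_u^{u'}(1/u-1/v)\,dv\ge0$. Consequently,

$$(x_i+u_{i-1}-2)^2-(x_i+u_i-2)^2=2\int_{u_i}^{u_{i-1}}(1/u_i+v-2)\,dv\ge\Psi(u_{i-1})-\Psi(u_i).$$

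Summing over $a<i\le b$ gives

$$\sum_{a<i\le b}(x_i+u_i-2)^2\le\sum_{a<i\le b}(x_i+u_{i-1}-2)^2+\Psi(u_b)-\Psi(u_a).$$

By (11), the right side is bounded uniformly in $a$ and $b$. The series on the left therefore converges, which forces $u_i\to1$ as $|i|\to\infty$. Thus the two boundary terms vanish as $a\to-\infty$ and $b\to\infty$. Summing the resulting inequality over $r$ and using (11) again proves (7).

Squaring (10), summing over $i$ and applying (7) proves (8).

(ii) Let $\beta_t^{(m)}$ be the coefficient vector of order $m$, padded with zeros, and let $d_t^{(m)}$ be its prediction error variance. For $m<m'$, A1 gives

$$\|\beta_t^{(m)}-\beta_t^{(m')}\|^2\le d_t^{(m)}-d_t^{(m')}.$$

These variances decrease to a limit, so the vectors converge.

Apply (8) to the covariance matrices $\Sigma_i$ of $(y_{i+1},\dots,y_{i+N})$. Let $S$ be the double sum in (9). Each pair $(s,t)$ belongs to at most $N$ windows, so $\sum_ie_i^2\le NS$. Row $m+1$ of $T_i$ contains the entries of $-\beta_{i+m+1}^{(m)}$. Hence

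$$\frac1N\sum_{m=0}^{N-1}\sum_t\|\Delta^2\beta_t^{(m)}\|^2\le C\kappa^2S.$$

Letting $N\to\infty$ and applying Fatou's lemma gives (9). □

**Proof of Theorem 3.** We follow the classical route from interpolation inequalities to product estimates. Constants depend only on $k$ and $\kappa$.

For a $p\times p$ matrix $A$, put $\bar A=A\oplus I_k$. Then $\tau^i\bar A=I_i\oplus A\oplus I_{k-i}$ for $0\le i\le k$. Deleting the first $k$ and last $k$ rows and columns of $\partial^k\bar A$ leaves $(-1)^k\nabla^kA$. Therefore

$$\|\nabla^kA\|_F\le\|\partial^k\bar A\|_F\le\|\nabla^kA\|_F+C\|\bar A\|.\tag{12}$$

Write $\nu(A)=\|\partial^kA\|_F$ for matrices of size $p+k$. The Leibniz formula reads

$$\partial^k(AB)=\sum_{j=0}^k\binom kj(\partial^{k-j}A)(\tau^{k-j}\partial^jB).\tag{13}$$

Suppose $\|A\|,\|B\|\le C$. By Hölder's inequality and Lemma 3, term $j$ has Frobenius norm at most $C\nu(A)^{1-j/k}\nu(B)^{j/k}$. For $j=0$ and $j=k$ this is immediate. In particular,

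$$\nu(AB)\le C\{\nu(A)+\nu(B)\}.\tag{14}$$

We claim that in two cases

$$\nu(A)\le C\sum_{j=1}^k\nu(A)^{1-j/k}\nu(B)^{j/k}.\tag{15}$$

The first case is $A=B^{-1}$. The left side of (13) is then zero, and we solve for the term $j=0$.

The second case is $A=\bar T$ and $B=\bar\Sigma$. Here $V=\partial^k\bar T$ is strictly lower triangular and $\partial^k(\bar T\bar\Sigma)$ is upper triangular. We take the inner product of (13) with $V$ and use $\langle V,V\tau^k\bar\Sigma\rangle\ge\|V\|_F^2$.

Inequality (15) implies $\nu(A)\le C\nu(B)$. Indeed, if $\nu(A)>\nu(B)$, each summand is at most $\nu(A)^{1-1/k}\nu(B)^{1/k}$.

Combining this with (14), $\bar D=\bar T\bar\Sigma\bar T^\top$ and $\bar\Sigma^{-1}=\bar T^\top\bar D^{-1}\bar T$, we obtain

$$\nu(\bar T)+\nu(\bar D)\le C\nu(\bar\Sigma),\qquad\nu(\bar\Sigma)\le C\nu(\bar\Sigma^{-1}),\qquad\nu(\bar\Sigma^{-1})\le C\{\nu(\bar T)+\nu(\bar D)\}.$$

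All matrices involved have bounded spectral norm, by A2 and (4). The first two equivalences now follow from (12). Reversing the order of the variables preserves both A2 and $\|\nabla^k\Sigma\|_F$, which gives the third. □

**Proof of Theorem 4.** (i) Take a small $\epsilon>0$, and then an integer $L$ that is large depending on $\epsilon$ and $k$. Constants depend only on $k$. Put

$$r=1-\epsilon,\qquad p=L^{2k+1},\qquad a_t=\sin(\pi t/L),\qquad\sigma_{st}=\mathbf 1_{\{s=t\}}+a_sa_tr^{|s-t|}.$$

This matrix satisfies A1 with $\kappa=2$. Since $2a_sa_t=\cos\{\pi(s-t)/L\}-\cos\{\pi(s+t)/L\}$, the entries of $\nabla^k\Sigma$ are bounded by $CL^{-k}r^{|s-t|}$. Hence

$$1+\|\nabla^k\Sigma\|_F^2\le CL/\epsilon.\tag{16}$$

Let $w=(r^j)_{j\ge1}$, so that $\|w\|^2\le1/\epsilon$. For $L\le t\le p$, define $h_t=\sum_{j=1}^{L-1}r^j\phi_{t,t-j}$. Let $\delta_m$ denote the forward difference with step $m$. The operator $\delta_m^k$ is a sum of $m^k$ translates of $\delta_1^k$. Together with the Cauchy–Schwarz inequality, this gives

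$$\sum_{t=L}^{p-km}(\delta_m^kh_t)^2\le m^{2k}\sum_{t=L}^{p-k}(\delta_1^kh_t)^2\le m^{2k}\epsilon^{-1}\|\nabla^kT\|_F^2.\tag{17}$$

We next find the limit of $h_t$. Let $\Gamma=(r^{|i-j|})_{i,j\ge1}$, a bounded positive operator on $\ell_2$, and set

$$F(a)=a^2w^\top(I+a^2\Gamma)^{-1}w.$$

The vector $\beta_t=(\phi_{t,t-j})_{j\ge1}$, padded with zeros, solves the normal equations

$$(I+Z_t\Gamma Z_t)\beta_t=a_tZ_tw,$$

where $Z_t$ is diagonal with entries $a_{t-1},\dots,a_1,0,0,\dots$.

Fix $\epsilon$ and consider any sequence with $L\to\infty$, $t\ge L$ and $a_t\to a$. Then $\|Z_t\|\le1$ and $Z_t\to aI$ strongly. The inverses of $I+Z_t\Gamma Z_t$ are contractions, so they converge strongly to $(I+a^2\Gamma)^{-1}$. Thus $h_t\to F(a)$. Since $F$ is continuous on $[-1,1]$, a subsequence argument gives

$$\max_{L\le t\le p}|h_t-F(a_t)|\to0\qquad(L\to\infty).\tag{18}$$

To bound $F$, let $\xi$ be a stationary sequence with covariances $r^{|i-j|}$, and let $\eta$ be independent unit white noise. Then $1-F(a)$ is the smallest mean squared error of a linear predictor of $\xi_0$ from $(\eta_j+a\xi_j)_{j\ge1}$. For $0<|a|\le1$, the predictor $(aJ)^{-1}\sum_{j=1}^J(\eta_j+a\xi_j)$ has error at most $1/(a^2J)+2\epsilon J$. Choose $J=\lceil1/(|a|\sqrt\epsilon)\rceil$. Together with $F(a)\le a^2\|w\|^2$, this yields

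$$F(a)\le a^2/\epsilon,\qquad0\le1-F(a)\le5\sqrt\epsilon/|a|.\tag{19}$$

Put $B=10\cdot2^k$ and $m=\lceil BL\sqrt\epsilon\rceil$. For small $\epsilon$ and large $L$, we have $(k+1)m\le L/2$ and $m\le2BL\sqrt\epsilon$. Consider the times $t=lL+u$ with integers

$$1\le l<p/L,\qquad0\le u\le L\sqrt\epsilon/(2\pi).$$

There are at least $cp\sqrt\epsilon$ of them, and all lie in $[L,p-km]$. At each of them, $|a_t|\le\sqrt\epsilon/2$, while $|a_{t+im}|\ge2m/L\ge2B\sqrt\epsilon$ for $1\le i\le k$. By (19),

$$1-F(a_t)\ge3/4,\qquad0\le1-F(a_{t+im})\le2^{-k}/4.$$

Hence $|\delta_m^kF(a_t)|\ge1/2$, and (18) gives $|\delta_m^kh_t|\ge1/4$ for large $L$. It follows from (17) that

$$\|\nabla^kT\|_F^2\ge cp\,\epsilon^{3/2}m^{-2k}\ge cL\epsilon^{3/2-k}.$$

By (16), the square of the ratio in (i) is at least $c\epsilon^{5/2-k}$. For $k\ge3$, this is unbounded as $\epsilon\to0$.

(ii) Let $N$ be large and even, and put $\epsilon=c_0/\log N$ with a small absolute constant $c_0$. Using the signs in Remark 1(c), set $\gamma_h=\epsilon s_h/\sqrt N$ for $1\le h\le N$. Let $X$ be the symmetric Toeplitz matrix with first column $(0,\gamma_1,\dots,\gamma_N)^\top$. Then $\|X\|\le10\epsilon\le1/3$, so $\Sigma=\frac32(I+X)$ satisfies A2 with $\kappa=2$.

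By Lemma 1, (4) and Remark 1(a), $\|T-I\|\le C\epsilon\log N\le1/8$. Put $\alpha_m=\phi_{m+1,1}$ and $\beta_j^{(m)}=\phi_{m+1,m+1-j}$. The first column of $T-I=-\operatorname{low}(TX)$ gives $(0,\alpha^\top)^\top=T(0,\gamma^\top)^\top$. Since $\|\gamma\|=\epsilon$, we get $\|\alpha-\gamma\|\le\epsilon/8$. The normal equations also give

$$\|\beta^{(m)}-(\gamma_1,\dots,\gamma_m)^\top\|\le15\epsilon^2\le\epsilon/8.$$

Therefore $\alpha$ and each $\beta^{(m)}$ have at most $N/16$ coordinates of modulus below $\epsilon/(2\sqrt N)$.

The Durbin–Levinson recursion [18] states that

$$\beta_j^{(m+1)}-\beta_j^{(m)}=-\alpha_{m+1}\beta_{m+1-j}^{(m)},\qquad1\le j\le m.$$

Using $N/2\le m<N$, we find at least $(7N/16)^2$ entries of $\nabla T$ with modulus at least $\epsilon^2/(4N)$. This proves the claim for $k=1$.

For general $k$, use the Toeplitz matrix $\Sigma\otimes I_k$, whose factor is $T\otimes I_k$. Each subdiagonal of $T$ appears in this factor with every entry repeated $k$ times. A $k$th difference over $k$ equal entries and the following entry equals the corresponding first difference. Hence $|\nabla^k(T\otimes I_k)|_q\ge|\nabla T|_q$.

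(iii) Let $N$ be a large power of two. Let $O$ be an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$, that is, a normalized Hadamard matrix. Let $S$ be diagonal with alternating entries $\pm1$. Put

$$X=\frac15\begin{pmatrix}0&O^\top&0\\O&0&OS\\0&SO^\top&0\end{pmatrix},\qquad\Sigma=\frac32(I+X).$$

Since $\|X\|=\sqrt2/5<1/3$, A2 holds with $\kappa=2$. The diagonal of $\Sigma$ is constant and its other entries have modulus at most $N^{-1/2}$. Thus $|\nabla^k\Sigma|_q\le CN^{2/q-1/2}$.

Direct multiplication shows that $T\Sigma T^\top$ is diagonal for

$$T=\begin{pmatrix}I&0&0\\-O/5&I&0\\S/24&-5SO^\top/24&I\end{pmatrix}.$$

The subdiagonal at lag $2N$ alternates between $\pm1/24$, so $|\nabla^kT|_q\ge2^k(N-k)^{1/q}/24$. As $p=3N$, this proves (iii).

Finally, A2 implies A1, and both classes grow with $\kappa$. The last assertion of the theorem therefore follows from (i)–(iii) and Theorems 1 and 3. □

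## References

[1] M. Pourahmadi, Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation, Biometrika 86 (1999) 677–690.

[2] W.B. Wu, M. Pourahmadi, Nonparametric estimation of large covariance matrices of longitudinal data, Biometrika 90 (2003) 831–844.

[3] W. Tai, Regularized Estimation of Covariance Matrices for Longitudinal Data through Smoothing and Shrinkage, Ph.D. thesis, Columbia University, 2009.

[4] J.Z. Huang, N. Liu, M. Pourahmadi, L. Liu, Covariance matrix selection and estimation via penalised normal likelihood, Biometrika 93 (2006) 85–98.

[5] Y. Liang, D. Dai, S. Jin, On convergence of regularized covariance estimator based on modified Cholesky decomposition, J. Multivariate Anal. 212 (2026) 105553.

[6] X. Ding, Z. Zhou, Auto-regressive approximations to non-stationary time series, with inference and applications, arXiv:2112.00693.

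[7] J. Krampe, S. Subba Rao, Inverse covariance operators of multivariate nonstationary time series, Bernoulli 30 (2024).

[8] A. Dallakyan, M. Pourahmadi, Fused-lasso regularized Cholesky factors of large nonstationary covariance matrices of longitudinal data, arXiv:2007.11168.

[9] J.-G. Sun, Perturbation bounds for the Cholesky and QR factorizations, BIT 31 (1991) 341–352.

[10] I.C. Gohberg, M.G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, American Mathematical Society, Providence, 1970.

[11] S. Kwapień, A. Pełczyński, The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970) 43–68.

[12] A.J. Hoffman, H.W. Wielandt, The variation of the spectrum of a normal matrix, Duke Math. J. 20 (1953) 37–39.

[13] W. Rudin, Some theorems on Fourier coefficients, Proc. Amer. Math. Soc. 10 (1959) 855–859.

[14] V.G. Maz'ya, Sobolev Spaces, Springer, Berlin, 1985.

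[15] P.-L. Lions, C. Villani, Régularité optimale de racines carrées, C. R. Acad. Sci. Paris Sér. I 321 (1995) 1537–1541.

[16] B.E.J. Dahlberg, A note on Sobolev spaces, Proc. Sympos. Pure Math. 35, Part 1 (1979) 183–185.

[17] L. Nirenberg, On elliptic partial differential equations, Ann. Scuola Norm. Sup. Pisa 13 (1959) 115–162.

[18] P.J. Brockwell, R.A. Davis, Time Series: Theory and Methods, second ed., Springer, New York, 1991.
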